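# Algebraic generators for a hyper inverse Wishart matrix

Claude

*Autonomous unpublished manuscript*

## Summary

For a decomposable graph, a hyper inverse Wishart matrix is an algebraic function of its scale matrix and of finitely many independent normal and chi-squared variables. We ask how far this extends to other graphs. We allow any semialgebraic function of the scale matrix and of finitely many random inputs with fixed distributions, taken from a class containing the normal, gamma, beta and Wishart distributions. For every non-decomposable graph, such a function can have the right distribution on a set of scale matrices of positive measure only if the shape parameter is an integer of one particular parity. For cycles of length at least four, rectangular grids and almost all graphs, no shape is possible. The exception for integer shapes cannot be removed: for every positive integer shape we construct such a function, valid for all scale matrices, on a non-decomposable graph with six or seven vertices.

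*Some key words:* Cholesky decomposition; Decomposable graph; Exact simulation; G-Wishart distribution; Holonomic function; Semialgebraic map.

## 1. Introduction

The hyper inverse Wishart distribution of Dawid & Lauritzen (1993) is the usual prior for the covariance matrix $\Sigma$ of a decomposable Gaussian graphical model. Roverato (2000, Theorems 3 and 4) proved that, for identity scale, the Cholesky factor of $\Sigma^{-1}$ has independent normal and chi entries. He also gave an algebraic transformation that changes the scale matrix. Hence an exact draw requires only a fixed number of algebraic operations.

The distribution was extended to arbitrary graphs by Roverato (2002), and the law of $\Sigma^{-1}$ is now called $G$-Wishart. It can be simulated by rejection, using the representation of Atay-Kayis & Massam (2005); see Wang & Carvalho (2010). Lenkoski (2013) proposed a direct sampler, but a Monte Carlo test of Tjelmeland & Kvaløy (2025) rejected its correctness. Exact expressions for the normalising constant were found by Uhler, Lenkoski & Richards (2018) and Wong, Moffa & Kuipers (2024), and a conjectured closed form was disproved by Wong, Moffa & Kuipers (2025). The two negative results concern particular proposals. They leave open whether some other construction could do for general graphs what Roverato's does for decomposable ones.

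Here we treat all semialgebraic constructions together. We show that they exist for two consecutive integer shapes only if the graph is decomposable, and that for almost all graphs they exist for no shape. The obstruction persists if an exact draw for one fixed scale matrix is supplied free of charge, so it applies to changes of scale as well. We also show that no single integer shape characterises decomposability.

The argument has two parts. First, an algebraic sampler forces both the normalising constant and its reciprocal to satisfy linear differential equations, and this makes their logarithmic derivatives algebraic. Secondly, the latter property survives an operation on graphs that reduces the constant to a hypergeometric function.

Definitions are collected in § 2, and the two parts of the argument occupy §§ 3 and 4. The impossibility theorem is in § 5 and the examples are in § 6.

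## 2. Background

### 2·1. *The G-Wishart distribution*

Let $G=(V,E)$ be an undirected graph with $p$ vertices. We write $\mathrm{bd}(v)$ for the set of neighbours of $v$ and put $\mathrm{cl}(v)=\mathrm{bd}(v)\cup\{v\}$. Chordless cycles always have length at least four, and $G$ is decomposable if it has none. Let $\mathcal P$ be the cone of $p\times p$ positive definite matrices, $M(G)$ the space of symmetric matrices with zeros at the missing edges, and $M^+(G)=M(G)\cap\mathcal P$. The principal submatrix of $B$ on $W\subseteq V$ is $B_W$.

For $\delta>0$ and $B\in\mathcal P$ put

$$Z_G(B)=\int_{M^+(G)}|K|^{(\delta-2)/2}\exp\{-\operatorname{tr}(BK)/2\}\,dK. \tag{1}$$

We write $K=(\kappa_{ij})\sim W_G(\delta,B)$ if the density of $K$ is proportional to the integrand. Then $K^{-1}$ is hyper inverse Wishart with shape $\delta$ and scale $B$.

The following coordinates will justify our passages to the limit. Let $K=\Phi^{\mathrm T}\Phi$, with $\Phi$ upper triangular with positive diagonal. Put $d_i=\phi_{ii}^2$, and let $o$ be the vector of off-diagonal entries of $K$. The difference $\kappa_{ii}-d_i$ depends only on $o$ and the preceding diagonal entries. For fixed $o$, the admissible diagonals therefore correspond to $d\in(0,\infty)^p$ with unit Jacobian, and $K$ is continuous in $(d,o)$. Moreover $|K|=\prod d_i$, and $\operatorname{tr}K$ is at least $\sum d_i$ and at least every $|\kappa_{ij}|$. For $B$ in a compact subset of $\mathcal P$, the integrand of (1) and its first derivatives in $B$ are thus bounded by

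$$C\prod_i d_i^{(\delta-2)/2}\exp\Big\{-c\Big(\sum_i d_i+\|o\|\Big)\Big\}, \tag{2}$$

with $c,C>0$. In particular $Z_G$ is finite, and it is holomorphic on the complex symmetric matrices with real part in $\mathcal P$.

Suppose that $G$ is decomposable and that its vertices follow a perfect elimination ordering. Let $\mathrm{pa}(v)$ be the set of later neighbours of $v$, and put $\nu_v=|\mathrm{pa}(v)|$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Row $\phi_v$ of $\Phi$ is supported on $\mathrm{fa}(v)$. By the Jacobian in Roverato (2000, eqn (A8)), the rows are independent with densities proportional to

$$\phi_{vv}^{\delta+\nu_v-1}\exp(-\phi_vB\phi_v^{\mathrm T}/2). \tag{3}$$

Integration gives

$$Z_G(B)\propto\prod_v|B_{\mathrm{fa}(v)}|^{-(\delta+\nu_v)/2}\,|B_{\mathrm{pa}(v)}|^{(\delta+\nu_v-1)/2}. \tag{4}$$

### 2·2. *Algebraic generators*

A set is semialgebraic if it is a finite Boolean combination of sets defined by real polynomial inequalities. A map is semialgebraic if its graph is. Such maps are closed under composition, and include arithmetic, branching on comparisons, matrix factorisations and the selection of a solution of a polynomial system; see Bochnak, Coste & Roy (1998, Ch. 2).

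An *input* is a random vector $X\in\mathbb R^m$ with density proportional to

$$\exp\{R(x)\}\prod_jP_j(x)^{\alpha_j} \tag{5}$$

on a semialgebraic set, and zero elsewhere. Here $R$ and the finitely many $P_j$ are polynomials, the $P_j$ are positive on the set, and the $\alpha_j$ are real. Any finite collection of independent normal, gamma, beta, uniform and $G$-Wishart variables with fixed parameters is an input.

**Definition 1.** An *algebraic generator* consists of an input $X$ and a semialgebraic map $F:\mathcal P\times\mathbb R^m\to M(G)$. It is *exact at* $B$ if $F(B,X)\sim W_G(\delta,B)$. We denote by $\Delta(G)$ the set of $\delta>0$ for which some algebraic generator is exact on a subset of $\mathcal P$ of positive Lebesgue measure.

Both $F$ and $X$ may depend arbitrarily on $G$ and $\delta$. The set on which a generator is exact is Borel, since exactness can be tested with countably many bounded continuous functions. Matrix inversion is semialgebraic, so generating $K$ is equivalent to generating $K^{-1}$.

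Under (3), $\phi_{vv}$ is a scaled chi variable and the rest of the row is conditionally normal, with coefficients semialgebraic in $B$. For decomposable $G$, Roverato's construction is therefore an algebraic generator that is exact everywhere, and $\Delta(G)=(0,\infty)$.

## 3. A necessary condition on the normalising constant

An analytic function of one variable is *holonomic* if it satisfies a nonzero homogeneous linear differential equation with polynomial coefficients. Multiplication by a real power of a positive rational function preserves this property. We use the following result; see also Sperber (1986).

**Theorem 1** (Harris & Sibuya, 1985). *If $g$ and $1/g$ are both holonomic, then $g'/g$ is an algebraic function.*

The next lemma is a version of the known holonomicity of integrals over semialgebraic domains (Oaku, 2013). We include a proof that covers unbounded densities and domains.

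**Lemma 1.** *Let $X$ be an input and let $S\subseteq\mathbb R\times\mathbb R^m$ be semialgebraic. Then finitely many points divide $\mathbb R$ into intervals on each of which $q(t)=\operatorname{pr}\{(t,X)\in S\}$ agrees almost everywhere with a holonomic function.*

For the proof see the Appendix.

**Definition 2.** The function $Z_G$ is *log-algebraic* if there is an integer $n$ with the following property. For every $B\in\mathcal P$ and every symmetric $H$, the function $\ell(t)=(d/dt)\log Z_G(B+tH)$ satisfies a nontrivial relation

$$\sum_{i,j=0}^n a_{ij}\,t^i\ell(t)^j=0 \tag{6}$$

on the interval where $B+tH\in\mathcal P$.

**Proposition 1.** *If $\delta\in\Delta(G)$, then $Z_G$ is log-algebraic.*

*Proof.* Put $k=p\delta/2+|E|$ and $U=K/\operatorname{tr}K$. Integrating out $\operatorname{tr}K$ in (1) gives

$$Z_G(B)=\int\{\operatorname{tr}(BU)\}^{-k}\,\omega(dU),$$

where $\omega$ does not depend on $B$ and has total mass $Z_G(I)$. Under $W_G(\delta,B)$, the law of $U$ is $\{\operatorname{tr}(BU)\}^{-k}\omega(dU)/Z_G(B)$.

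Let $K_B\sim W_G(\delta,B)$, and let $Y$ be an independent beta variable with $\operatorname{pr}(Y\le y)=y^k$ on $[0,1]$. Since $1/\operatorname{tr}(B^{-1})\le\operatorname{tr}(BU)\le\operatorname{tr}B$, conditioning on $U$ gives

$$\operatorname{pr}\{Y\operatorname{tr}(B)\operatorname{tr}(K_B)\le\operatorname{tr}(BK_B)\}=(\operatorname{tr}B)^{-k}\,\frac{Z_G(I)}{Z_G(B)}, \tag{7}$$

$$\operatorname{pr}\{Y\operatorname{tr}(B^{-1})\operatorname{tr}(BK_I)\le\operatorname{tr}(K_I)\}=(\operatorname{tr}B^{-1})^{-k}\,\frac{Z_G(B)}{Z_G(I)}. \tag{8}$$

Let $(F,X)$ be exact on a set of positive measure. Call $(B,H)$ good if the generator is exact at $B+tH$ for a set of $t$ of positive measure. By Fubini's theorem the good pairs have positive measure.

Fix a good pair and put $g(t)=Z_G(B+tH)$. In the event in (7), replace $B$ by $B+tH$ and $K_B$ by $F(B+tH,X)$. The event becomes semialgebraic in $(t,X,Y)$. By Lemma 1, the right-hand side of (7) agrees with a holonomic function on a subset of positive measure of some interval. It is analytic, so it satisfies the same differential equation throughout its domain. Hence $1/g$ is holonomic. The same argument applied to (8), with input $(K_I,Y)$, shows that $g$ is holonomic. By Theorem 1, $\ell=g'/g$ is algebraic.

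It remains to pass to all pairs, with a uniform degree. Let $w_n(B,H)$ be the Wronskian at $t=0$ of the functions $t^i\ell(t)^j$, for $0\le i,j\le n$. It is real analytic on the connected set of all pairs. Every good pair is a zero of some $w_n$, so one of the $w_n$ vanishes on a set of positive measure, and hence identically. The Wronskian at a general point $t$ is $w_n(B+tH,H)$, because translation acts unitriangularly on powers of $t$. Analytic functions with identically zero Wronskian are linearly dependent, which gives (6). □

## 4. Compression of a graph

Let $\{u,v\}$ be an edge. To *compress $u$ onto $v$* is to replace the edge $\{u,w\}$ by $\{v,w\}$ for every $w\in\mathrm{bd}(u)\setminus\mathrm{cl}(v)$. Among the other vertices, $v$ then has the union of the two old neighbourhoods and $u$ has their intersection. This operation is due to Kelmans (1981).

We call the edge *nested* if one of $\mathrm{cl}(u)$ and $\mathrm{cl}(v)$ contains the other. No edge of a chordless cycle is nested. Compression along an edge that is not nested strictly increases the sum of the squared degrees.

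**Proposition 2.** *Let $G'$ be obtained from $G$ by a compression. If $Z_G$ is log-algebraic, then so is $Z_{G'}$, for the same $\delta$.*

*Proof.* For $\varepsilon>0$ define $A$ by $Ae_u=\varepsilon e_u$, $Ae_v=e_u+e_v$ and $Ae_w=e_w$ for all other $w$. The entries of $K'=A^{\mathrm T}KA$ that differ from those of $K$ are

$$\kappa'_{uu}=\varepsilon^2\kappa_{uu},\qquad \kappa'_{uv}=\varepsilon(\kappa_{uu}+\kappa_{uv}),\qquad \kappa'_{vv}=\kappa_{uu}+2\kappa_{uv}+\kappa_{vv},$$

$$\kappa'_{uw}=\varepsilon\kappa_{uw},\qquad \kappa'_{vw}=\kappa_{uw}+\kappa_{vw}.$$

Thus $A^{\mathrm T}M(G)A=\{J^\varepsilon:J\in M(G')\}$, where $J^\varepsilon$ is obtained from $J$ by placing $\varepsilon J_{vw}$ in positions $(u,w)$ and $(w,u)$ for each deleted edge $\{u,w\}$. It follows that

$$Z_G(ABA^{\mathrm T})=c_\varepsilon\int_{\{J:\,J^\varepsilon\in\mathcal P\}}|J^\varepsilon|^{(\delta-2)/2}\exp\{-\operatorname{tr}(BJ^\varepsilon)/2\}\,dJ,$$

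with $c_\varepsilon$ free of $B$.

Take as coordinates the off-diagonal entries of $J$ and the variables $d_i$ of $J^\varepsilon$. The bound (2) holds uniformly in $\varepsilon$. As $\varepsilon\to0$, the integral and its first derivatives therefore converge to $Z_{G'}(B)$ and its first derivatives.

For each $\varepsilon$, the logarithmic derivative of $Z_G\{A(B+tH)A^{\mathrm T}\}$ satisfies (6) with the same $n$. Normalise the coefficient vectors to have unit length and take a convergent subsequence. The limit is the required relation for $Z_{G'}$. □

We say that $G$ is *reduced* if it has a chordless cycle on a set $C=\{a,b,c,d\}$, with missing edges $\{a,b\}$ and $\{c,d\}$, such that every edge with both ends outside $C$ is nested. For $w\notin C$ put $N_w=\mathrm{bd}(w)\cap C$. The integers $n_0,\ldots,n_5$ count the vertices $w\notin C$ as shown in Table 1, whose last column is used in Proposition 3.

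Table 1. *Vertices outside $C$, with $\xi=1+x^2$ and $\eta=1+y^2$*

| Count | $N_w$ | Determinant |
|---|---|---|
| $n_0$ | $\{a,c\}$ | $1-t^2$ |
| $n_1$ | $\{a,b\}$ or $\{a,b,d\}$ | $\xi$ |
| $n_2$ | $\{c,d\}$ or $\{b,c,d\}$ | $\eta$ |
| $n_3$ | $\{a,b,c\}$ | $\xi-t^2$ |
| $n_4$ | $\{a,c,d\}$ | $\eta-t^2$ |
| $n_5$ | $C$ | $\xi\eta-t^2$ |

A vertex $v$ is *peripheral* if $V\setminus\mathrm{cl}(v)$ is nonempty and connected and contains a neighbour of every vertex of $\mathrm{bd}(v)$. We say that $G$ satisfies *condition* (P) if it has a peripheral vertex $v$ such that the subgraph induced by $\mathrm{bd}(v)$ has a peripheral vertex of its own.

**Lemma 2.** (i) *Every non-decomposable graph can be transformed by compressions into a reduced graph with $n_2=n_4=0$.*

(ii) *Every graph satisfying* (P) *can be transformed by compressions into a reduced graph with $n_1=n_2=0$.*

For the proof see the Appendix.

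The next calculation uses the Fourier method of Wong et al. (2024), which recovers the constant of a graph from that of a decomposable cover. Put $E_{uv}=e_ue_v^{\mathrm T}+e_ve_u^{\mathrm T}$.

**Proposition 3.** *Let $G$ be reduced, and put $g(t)=Z_G(I+tE_{ac})$ and $N=(\delta+3+n_5)/2$. For $|\operatorname{Re}t|<1$,*

$$g(t)\propto(1-t^2)^{-n_0/2}\iint_{\mathbb R^2}\frac{dx\,dy}{\xi^{n_1/2}\,\eta^{n_2/2}\,(\xi-t^2)^{n_3/2}\,(\eta-t^2)^{n_4/2}\,(\xi\eta-t^2)^{N}}. \tag{9}$$

*Proof.* Let $G^*$ be $G$ with the edges $\{a,b\}$ and $\{c,d\}$ added. List the vertices outside $C$ by nondecreasing degree, followed by $C$. If $w'\notin C$ is a later neighbour of $w$, then $\mathrm{cl}(w)\subseteq\mathrm{cl}(w')$. Since $C$ is complete in $G^*$, this is a perfect elimination ordering of $G^*$. If $B$ agrees with $I$ outside the block $B_C$, formula (4) becomes

$$Z_{G^*}(B)\propto|B_C|^{-(\delta+3)/2}\prod_{w\notin C}|B_{N_w}|^{-1/2}. \tag{10}$$

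This identity continues analytically to such matrices with real part in $\mathcal P$.

Take $-1<t<1$ and scale matrix $I+tE_{ac}$. Integrate the integrand of (1) for $G^*$ over all free entries except $\kappa_{ab}$ and $\kappa_{cd}$. By (2), the result is a continuous integrable function of these two entries. Its value at the origin is $g(t)$, and its Fourier transform is

$$Z_{G^*}(I+tE_{ac}+ixE_{ab}+iyE_{cd}).$$

The principal minors within $C$ of this matrix are those in Table 1, the unlisted ones being equal to one. All are positive, so by continuity the powers in (10) take their positive values. The transform is integrable because $\xi\eta-t^2\ge(1-t^2)\xi\eta$ and $N>3/2$. Fourier inversion proves (9) for real $t$.

In the strip $|\operatorname{Re}t|<1$ we have $t^2\notin[1,\infty)$, and $|r-t^2|/r$ is bounded away from zero for $r\ge1$, locally uniformly in $t$. Both sides of (9) are therefore holomorphic in the strip. □

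## 5. Non-existence of algebraic generators

We need one fact about the Gauss hypergeometric function.

**Lemma 3.** *Let $2\mu$ be a positive integer and let $\sigma>1$ not be an integer. Then the logarithmic derivative of $f(z)={}_2F_1(\sigma,\mu+\sigma-\tfrac12;\mu+\sigma;z)$ is not algebraic.*

For the proof see the Appendix.

**Theorem 2.** (i) *If $G$ is not decomposable, then all elements of $\Delta(G)$ are integers, and they have the same parity.*

(ii) *If $G$ satisfies* (P), *then $\Delta(G)$ is empty.*

*Proof.* Let $\delta\in\Delta(G)$, and pass to the reduced graph in the corresponding part of Lemma 2. This graph does not depend on $\delta$. By Propositions 1 and 2, the function $g$ in (9) has an algebraic logarithmic derivative. We shall use the identity

$$\int_{\mathbb R}(\xi\eta-t^2)^{-N}\,dy=c_N\,\xi^{-1/2}(\xi-t^2)^{1/2-N}, \tag{11}$$

which follows on writing $\xi\eta-t^2=(\xi-t^2)+\xi y^2$.

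In case (i) we have $n_2=n_4=0$. Put $\mu=(1+n_1)/2$ and $\sigma=(\delta+2+n_3+n_5)/2$. By (11) and the substitution $u=1/\xi$, the integral in (9) is proportional to

$$\int_{\mathbb R}\xi^{-\mu}(\xi-t^2)^{-\sigma}dx=\int_0^1u^{\mu+\sigma-3/2}(1-u)^{-1/2}(1-t^2u)^{-\sigma}du.$$

This is Euler's integral for $f(t^2)$, so $f'/f$ is algebraic. By Lemma 3, $\sigma$ is an integer. Thus $\delta$ is an integer with the parity of $n_3+n_5$.

In case (ii) we have $n_1=n_2=0$. For real $s\ge2$,

$$g(is)\propto(1+s^2)^{-n_0/2}s^{-n_3-n_4}J(s),$$

$$J(s)=\iint(1+\xi/s^2)^{-n_3/2}(1+\eta/s^2)^{-n_4/2}(\xi\eta+s^2)^{-N}dx\,dy.$$

Dropping the first two factors, applying (11) and splitting the remaining integral at $|x|=s$ gives $J(s)=O(s^{1-2N}\log s)$.

For a lower bound, consider the region $1\le x\le s$, $0\le y\le s/x$, which has area $s\log s$. On it $\xi,\eta\le2s^2$ and $\xi\eta\le4s^2$. Hence $J(s)$ is also at least a positive multiple of $s^{1-2N}\log s$. For some constant $\gamma$, therefore,

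$$\log g(is)=-\gamma\log s+\log\log s+O(1)\qquad(s\to\infty). \tag{12}$$

The algebraic relation for $g'/g$ persists throughout the strip, so the derivative of $\log g(is)$ has a convergent Puiseux expansion at infinity. Integrating it expresses $\log g(is)$ as a finite linear combination of positive powers of $s$ and of $\log s$, plus a bounded term. This contradicts (12). □

**Corollary 1.** *The set $\Delta(G)$ is empty for every cycle of length at least four, for every rectangular grid with at least two rows and two columns, and for a proportion of the graphs on $p$ labelled vertices that tends to one as $p\to\infty$.*

*Proof.* Any vertex of a cycle, and any corner of a grid, is peripheral. Its neighbours induce two isolated vertices, each of which is peripheral in that subgraph.

In a uniformly random graph, a fixed vertex has at least $p/3$ neighbours and $p/3$ non-neighbours with probability tending to one. Condition on these two sets. The non-neighbours are connected with probability tending to one, and the probability that some neighbour is adjacent to none of them is at most $p2^{-p/3}$. The neighbours again induce a uniformly random graph, to which the same argument applies. □

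**Corollary 2.** *For any fixed $\delta>0$, a graph $G$ is decomposable if and only if both $\delta$ and $\delta+1$ belong to $\Delta(G)$.*

Each observation adds one to the posterior shape. On a non-decomposable graph, then, algebraic generators cannot serve two consecutive sample sizes.

**Corollary 3.** *Suppose that $\delta\notin\Delta(G)$.*

(i) *Let $K\sim W_G(\delta,B_0)$ for a fixed $B_0$. For every semialgebraic map $\mathcal T$, the relation $\mathcal T(B,K)\sim W_G(\delta,B)$ fails for almost every $B$.*

(ii) *Consider an exact sampler for $W_G(\delta,B)$ whose steps are semialgebraic operations, semialgebraic tests and draws from a fixed sequence of independent inputs. For almost every $B$, its number of steps exceeds every bound with positive probability.*

*Proof.* Part (i) holds because $K$ is an input. For (ii), stop the sampler after $n$ steps and return $I$ if it has not finished. This is an algebraic generator, and it is exact wherever $n$ steps almost surely suffice. Such $B$ form a null set for each $n$. □

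Part (i) sets the limit for extensions of Roverato's (2000) Theorem 4. Part (ii) covers the rejection sampler mentioned in § 1, since accepting with probability $e^{-q}$ amounts to comparing $q$ with an exponential input.

The procedure of Lenkoski (2013), run to convergence, is itself an algebraic generator. It returns the unique matrix in $M^+(G)$ whose inverse agrees with an inverse Wishart matrix on the diagonal and the edges. Thus no semialgebraic correction can make it exact for all $B$ when $\delta\notin\Delta(G)$.

Two restrictions should be noted. Theorem 2 does not exclude a generator designed for a single scale matrix, such as $B=I$. Nor does it cover general transcendental operations on quantities that depend on $B$.

## 6. Non-decomposable graphs with an algebraic generator

Let $G_6$ have vertex set $S\cup R_1\cup R_2$, where $S=\{a,b\}$ and $|R_1|=|R_2|=2$. Its ten edges are $R_1$, $R_2$ and all pairs joining $S$ to $R_1\cup R_2$. Let $G_7$ be obtained by adding a vertex adjacent to all six. Neither graph is decomposable, since $a$, $b$ and one vertex from each $R_j$ form a chordless cycle.

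**Theorem 3.** *There is an algebraic generator that is exact at every $B\in\mathcal P$ for $G_6$ when $\delta$ is a positive odd integer, and for $G_7$ when $\delta$ is a positive even integer. Consequently*

$$\Delta(G_6)=\{1,3,5,\ldots\},\qquad\Delta(G_7)=\{2,4,6,\ldots\}.$$

For the proof see the Appendix.

The conclusion of Theorem 2(i) is therefore best possible, and the two shapes in Corollary 2 cannot be replaced by a single integer shape. The construction pairs the rows of the Cholesky factor for a decomposable cover. For odd $\delta$, the paired rows have normal densities with polynomial weights, and these can be conditioned exactly on the missing entry being zero. We make no claim that the resulting generator is efficient, and we have not classified the graphs for which $\Delta(G)$ is nonempty.

## Appendix

### *Proofs*

*Proof of Lemma* 1. We combine the dimension count of Lipshitz (1988) and Zeilberger (1990) with continuation in a complex power, as in Bernstein (1972).

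Let $\rho$ be the density of $X$. Let $P(t,x)$ be the product of the $P_j$ in (5) and of all the nonzero polynomials used to describe $S$ and the set on which (5) holds. For $\operatorname{Re}s\ge0$, put $h_s=1_S\,\rho\,|P|^s$ where $P\ne0$, and $h_s=0$ elsewhere.

On each component of $\{P\ne0\}$, the function $h_s$ is a constant multiple of $e^R|P|^s\prod|P_j|^{\alpha_j}$. Each first partial derivative of $h_s$ therefore equals $h_s/P$ times a polynomial in $(s,t,x)$ that is the same on all components. By induction, every operator $t^i\partial_t^j\partial_x^\gamma$ with $i+j+|\gamma|\le n$ sends $h_s$ to $P^{-n}Qh_s$, where $Q$ is a polynomial of degree $O(n)$ in $(t,x)$.

There are $\binom{n+m+2}{m+2}$ such operators, whereas the polynomials $Q$ lie in a space of dimension $O(n^{m+1})$ over $\mathbb R(s)$. For large $n$, some nonzero operator $A(s;t,\partial_t,\partial_x)$ thus annihilates $h_s$ on $\{P\ne0\}$. Its coefficients do not involve $x$. After clearing denominators and common factors, they are polynomials in $(s,t)$ and $A(0)\ne0$.

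When $\operatorname{Re}s$ is large, $h_s$ is $n$ times continuously differentiable everywhere, so $A(s)h_s=0$ as a distribution. The pairing of $A(s)h_s$ with a test function is holomorphic for $\operatorname{Re}s>0$ and continuous at $s=0$, by dominated convergence. Hence $A(0)h_0=0$.

Since $\int h_0(t,x)\,dx\le1$ and the coefficients are free of $x$, a smooth cut-off argument allows test functions of the form $\chi(t)e^{-i\theta^{\mathrm T}x}$. We obtain

$$A(0;t,\partial_t,i\theta)\,\hat h(t,\theta)=0,\qquad \hat h(t,\theta)=\int h_0(t,x)e^{-i\theta^{\mathrm T}x}dx.$$

Choose $\theta_0$ with $A(0;t,\partial_t,i\theta_0)\ne0$ and put $\theta=\varepsilon\theta_0$. Divide by the lowest power of $\varepsilon$ in the operator and let $\varepsilon\to0$. The functions $\hat h(t,\varepsilon\theta_0)$ converge boundedly to $q(t)$ for almost every $t$. Therefore $Lq=0$ as a distribution, for a nonzero operator $L(t,\partial_t)$ with polynomial coefficients. Between the zeros of its leading coefficient, every distributional solution is analytic. □

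*Proof of Lemma* 2. (i) Among the non-decomposable graphs obtainable by compressions, choose one with the largest sum of squared degrees. It has no chordless cycle of length five or more, because compression along an edge of such a cycle leaves a chordless cycle shorter by one. Also, every edge that is not nested has an end on every chordless cycle, since otherwise its compression would leave that cycle intact. The graph is therefore reduced, with respect to any chordless cycle $C$.

Suppose that some $w\notin C$ is adjacent to $a$ and $b$ but not to all of $C$, say not to $d$. Suppose also that some $w'\notin C$ is adjacent to $c$ and $d$ but not to all of $C$, say not to $b$. The edge $\{a,w\}$ lies on the chordless cycle $(a,w,b,d)$, so it is not nested. Yet it has no end on the chordless cycle $(c,w',d,b)$, a contradiction. One of the two kinds of vertex is thus absent. Interchanging the pairs $\{a,b\}$ and $\{c,d\}$ if necessary, we have $n_2=n_4=0$.

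(ii) Let $W$ be a connected set of vertices and let $v\in W$. As long as some $u\in W\cap\mathrm{bd}(v)$ has a neighbour outside $\mathrm{cl}(v)$, compress $u$ onto $v$. Each step enlarges $\mathrm{cl}(v)$, and both ends of each deleted edge then lie in $\mathrm{cl}(v)$. By connectedness, the final $\mathrm{cl}(v)$ contains $W$ and every original neighbour of $W$. Edges with no end in $W$ are unchanged. So are the adjacencies of any vertex outside $W$ that was adjacent to all of $W$ or to none of it.

Let $d$ be peripheral in $G$, and let $b$ be peripheral in the subgraph induced by $\mathrm{bd}(d)$. Apply the procedure to $W=V\setminus\mathrm{cl}(d)$, calling the chosen vertex $c$. Then $c$ is adjacent to every other vertex except $d$. Next apply it to $W=\mathrm{bd}(d)\setminus\mathrm{cl}(b)$, calling the chosen vertex $a$. Then $a$ is adjacent to every other vertex of $\mathrm{bd}(d)$ except $b$.

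Now $(a,c,b,d)$ is a chordless cycle. Every $N_w$ contains $c$, and every $N_w$ that contains $d$ also contains $a$. These properties are preserved by unions and intersections, and hence by compressions along edges outside $C$. Perform such compressions until all those edges are nested. The resulting graph is reduced, with $n_1=n_2=0$. □

*Proof of Lemma* 3. It suffices to find $f_1$, linearly independent of $f$, such that for every integer $j\ge0$ a nonzero multiple of $f+jf_1$ is an analytic continuation of $f$. These functions have distinct logarithmic derivatives, whereas an algebraic function has finitely many branches.

Write the parameters of $f$ as $\alpha=\sigma$, $\beta=\mu+\sigma-\frac12$ and $\gamma=\mu+\sigma$. Formula numbers refer to Abramowitz & Stegun (1964).

If $\mu-\frac12$ is an integer, then $\beta-\alpha$ is a nonnegative integer. By (15.3.13) and (15.3.14), near infinity $f$ has the form $(-z)^{-\alpha}\{u_1(z)+u_2(z)\log(-z)\}$, with $u_1$ and $u_2$ single-valued. The leading coefficient of $u_2$ is a nonzero multiple of $1/\{\Gamma(\alpha)\Gamma(\gamma-\beta)\}$, and $\gamma-\beta=\frac12$. Repeated circuits around infinity give the required continuations.

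If $r=\sigma-\frac12$ is an integer, then $\gamma=\alpha+\beta-r$. By (15.3.12), near $z=1$ we have $f=u_1+u_2\log(1-z)$, with $u_1$ and $u_2$ single-valued. Here $u_2(1)$ is a nonzero multiple of

$$\frac1{\Gamma(\alpha-r)\Gamma(\beta-r)}=\frac1{\Gamma(\frac12)\Gamma(\mu)}.$$

Circuits around $1$ now suffice.

In the remaining case $\mu$ is an integer and $2\sigma$ is not. A second solution of the hypergeometric equation is

$$f_0(z)=z^{1-\gamma}\,{}_2F_1(1-\mu,\tfrac12;2-\gamma;z),$$

in which the series terminates. Thus $f_0$ is holomorphic at $1$, and any circuit multiplies it by a constant. The exponents at $1$ are $0$ and the non-integer $\frac12-\sigma$, so $f_0$ spans the solutions holomorphic there. By (15.3.6),

$$f=\lambda f_0+(1-z)^{1/2-\sigma}u(z),$$

with $u$ holomorphic at $1$. The constant $\lambda$ is a nonzero multiple of $\Gamma(\gamma)\Gamma(\frac12-\sigma)/\{\Gamma(\mu)\Gamma(\frac12)\}$, and so is nonzero.

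Circuits around $0$ and $1$ act on $q=f/f_0$ by

$$q\mapsto e^{2\pi i\sigma}q,\qquad q\mapsto\lambda+e^{2\pi i(1/2-\sigma)}(q-\lambda).$$

These are nontrivial rotations with different centres, so their commutator is a translation by some $\tau\ne0$. Take $f_1=\tau f_0$. □

*Proof of Theorem* 3. Let $\delta$ be odd, and let $G^*$ be $G_6$ with $\{a,b\}$ added. The ordering $R_1,R_2,S$ is a perfect elimination ordering of $G^*$. By (2), $W_{G_6}(\delta,B)$ is the weak limit, as $\varepsilon\to0$, of $W_{G^*}(\delta,B)$ conditioned on $|\kappa_{ab}|<\varepsilon$. The probability of this event, divided by $2\varepsilon$, tends to $Z_{G_6}(B)/Z_{G^*}(B)>0$.

Divide the Cholesky factor for $G^*$ into the three blocks of two rows indexed by $S$, $R_1$ and $R_2$. Multiply each on the left by an independent uniform $2\times2$ orthogonal matrix, and call the results $T_0$, $T_1$ and $T_2$. Then $K=\sum T_j^{\mathrm T}T_j$. The nonzero columns of the $T_j$ are indexed by $S$, $R_1\cup S$ and $R_2\cup S$ respectively. Collect these columns in a $2\times10$ matrix $T$.

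Let $D_0$, $D_1$ and $D_2$ be the determinants of the columns $S$ of $T_0$, $R_1$ of $T_1$ and $R_2$ of $T_2$. The Jacobian of the QR factorisation of a $2\times2$ matrix is proportional to the first diagonal entry of the triangular factor. In (3), the two exponents are $(\delta,\delta-1)$ for $S$ and $(\delta+2,\delta+1)$ for each $R_j$. Hence the density of $T$ is proportional to

$$|D_0|^{\delta-1}|D_1|^{\delta+1}|D_2|^{\delta+1}\exp\{-\operatorname{tr}(T\tilde BT^{\mathrm T})/2\},\qquad\tilde B=B_S\oplus B_{R_1\cup S}\oplus B_{R_2\cup S}.$$

Since $\delta$ is odd, the factor before the exponential is a nonnegative homogeneous polynomial of degree $6\delta+2$.

We have $\kappa_{ab}=\operatorname{tr}(T\tilde ET^{\mathrm T})$ for a fixed indefinite symmetric matrix $\tilde E$. Choose $L$, semialgebraically in $B$, such that $L\tilde BL^{\mathrm T}=2I$ and $L\tilde EL^{\mathrm T}=\operatorname{diag}(\lambda_1,\ldots,\lambda_{10})$. Regard the columns of $TL^{-1}$ as complex numbers $y_j=s_j^{1/2}\omega_j$, with $s_j\ge0$ and $|\omega_j|=1$. Then $\kappa_{ab}=\sum\lambda_js_j$. With respect to Lebesgue measure in $s$ and uniform measure in $\omega$, the density is proportional to

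$$\Pi(y)\exp\Big(-\sum s_j\Big), \tag{A1}$$

where $\Pi$ is a nonnegative homogeneous polynomial of degree $6\delta+2$ in $(y,\bar y)$, with coefficients semialgebraic in $B$.

The $\lambda_j$ take both signs. By dominated convergence, the limiting conditional law has density proportional to (A1) on the product of the torus and the nine-dimensional cone $\{s\ge0:\sum\lambda_js_j=0\}$. Its total mass is positive by the first paragraph. It remains to generate this law.

Put $n=6\delta+3$, and let $\zeta$ range over the $n^{10}$ vectors of $n$th roots of unity, acting coordinatewise on $y$. As in the usual quadrature rule for trigonometric polynomials, averaging over $\zeta$ removes every monomial $y^\alpha\bar y^\beta$ of $\Pi$ with $\alpha\ne\beta$. Thus

$$n^{-10}\sum_\zeta\Pi(\zeta y)=\bar\Pi(s), \tag{A2}$$

where $\bar\Pi$ is homogeneous of degree $3\delta+1$ and is also the mean of $\Pi$ over the torus.

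It follows that $\sum s_j$ has the gamma distribution with shape $3\delta+10$. It is independent of $s/\sum s_j$, which has density proportional to $\bar\Pi$ on a polytope. Generate the latter by inverting successive conditional distribution functions in affine coordinates. Each of these is a ratio of integrals of polynomials over polytopes. Such an integral is semialgebraic in the coefficients of the polynomial and of the defining inequalities: there are finitely many combinatorial types of polytope, and for each we can triangulate and integrate over simplices. Thus $s$ is a semialgebraic function of $B$, one gamma variable and finitely many uniform variables.

Given $s$, draw $\omega$ uniformly by normalising pairs of normal variables, and form $y$. With one further uniform variable choose $\zeta$ with probability $\Pi(\zeta y)/\{n^{10}\bar\Pi(s)\}$. These probabilities sum to one by (A2). By invariance of the uniform measure, the phases of $\zeta y$ have density $\Pi/\bar\Pi(s)$, as required. Recovering $T$ from $\zeta y$, and then $K$, completes the generator for $G_6$.

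Now let $\delta$ be even. Place the additional vertex of $G_7$ last and write

$$K=\begin{pmatrix}J&v\\v^{\mathrm T}&r+v^{\mathrm T}J^{-1}v\end{pmatrix},\qquad B=\begin{pmatrix}B_1&\beta\\\beta^{\mathrm T}&\beta_0\end{pmatrix}.$$

Completing the square in (1) shows that $K\sim W_{G_7}(\delta,B)$ when

$$J\sim W_{G_6}(\delta+1,\,B_1-\beta\beta^{\mathrm T}/\beta_0),\qquad v\mid J\sim N(-J\beta/\beta_0,\,J/\beta_0),$$

and $\beta_0r\sim\chi^2_\delta$ independently. Since $\delta+1$ is odd, all three can be generated algebraically. The descriptions of $\Delta(G_6)$ and $\Delta(G_7)$ follow from Theorem 2(i). □
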